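\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bkap}{\boldsymbol{\kappa}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}

\begin{document}

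\title{A Short Proof of the Eigen-Decomposition of Yee's Partial Derivative Operators on Grid-Aligned Bravais Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang, Li, Li, Lin, Lin, and Tian showed that the three partial derivative matrices of Yee's scheme are diagonalized by one explicit unitary matrix on each of the 14 Bravais lattices, once the lattice vectors have been aligned with the grid. Their proof goes through sixteen boundary matrices, and a later proof uses companion matrices and a block commutation lemma. We prove the theorem, with the same eigenvalues and eigenvectors, for every grid-aligned lattice and every real Bloch vector, without separating cases. The eigenvectors are sampled plane waves. Their frequencies solve a triangular $3\times3$ system, and their orthogonality follows from one geometric sum. We also derive a single formula for the sixteen boundary matrices. The singular value decomposition of the discrete curl, the null space free reduction for positive permittivity, and the FFT based multiplication follow in a few lines each.
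\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Photonic Crystals}

A photonic crystal is a dielectric medium whose permittivity repeats along a lattice. Its band structure records the frequencies at which light can propagate in it \cite{joan}. Computing a band structure in three dimensions means solving one large eigenvalue problem for each of many wave vectors, so explicit decompositions of the matrices involved are valuable.

\subsection{Governing Equations}

For a nonmagnetic medium without sources, time-harmonic fields satisfy
\begin{equation}\label{eq:maxwell}
\nabla\times E=\imath\omega\mu_0H,\qquad \nabla\times H=-\imath\omega\varepsilon E .
\end{equation}
Let $\ba_1,\ba_2,\ba_3$ generate the lattice, and let $2\pi\bk\in\R^3$ be the Bloch wave vector. We seek fields for which
\begin{equation}\label{eq:bloch}
E(\bx+\ba_\ell)=e^{\imath2\pi\bk\cdot\ba_\ell}E(\bx),\qquad
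H(\bx+\ba_\ell)=e^{\imath2\pi\bk\cdot\ba_\ell}H(\bx),\qquad \ell=1,2,3 .
\end{equation}

\subsection{Numerical Methods}

Yee's scheme \cite{yee} replaces $\partial_x,\partial_y,\partial_z$ by matrices $C_1,C_2,C_3$. It leads to a generalized eigenvalue problem in which about a third of the eigenvalues are zero. Huang, Hsieh, Lin, and Wang found these matrices for the face-centered cubic lattice \cite{hhlwM}, diagonalized them, and used the result to remove the null space \cite{hhlwE}. Chern et al.\ \cite{chern} obtained the singular value decomposition (SVD) of the discrete curl.

Huang, Li, Li, Lin, Lin, and Tian \cite{source} extended this work to all 14 Bravais lattices, after adjusting the lattice angles so that the lattice vectors end at grid points. Their main result \cite[Theorems~4.1--4.4 and Section~4.2]{source} gives, in closed form, a unitary matrix $T$ and diagonal matrices $\Lambda_\ell$ such that
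\begin{equation}\label{eq:goal}
C_\ell T=T\Lambda_\ell,\qquad \ell=1,2,3 .
\end{equation}
They derive sixteen forms of the boundary block of $C_3$, group them into four, and check the eigenvalue equation block by block.

The simplest earlier proof that we know is in a second paper by the same authors \cite[Section~5]{companion}. It uses two lemmas on companion matrices, a lemma on powers of a shift matrix, and a commutation lemma for two block matrices. With these it builds the eigenvectors in three successive steps. One sign pattern of the angles is treated in the text, and the others are deferred to an appendix. The later article \cite{lyu}, of which we have seen only the abstract, is also based on a hierarchy of companion matrices.

We work with functions on the infinite grid that satisfy \eqref{eq:bloch}. On such functions a finite difference has no boundary terms, and every plane wave is an eigenfunction. It remains only to list the plane waves that satisfy \eqref{eq:bloch} and to check that they are orthogonal. This is Theorem~\ref{thm:main}, which proves \eqref{eq:goal} for every grid-aligned lattice and every real $\bk$. Its proof treats the three directions and all sign patterns together. It needs no companion matrices, no commutation lemma, and no formula for the boundary blocks. Theorem~\ref{thm:matrix} and Corollary~\ref{cor:closed} then show that the matrices and the eigenpairs are those of \cite{source}.

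The result is due to \cite{source}, and the ideas that we apply to it are classical. Inserting a plane wave into Yee's scheme is the usual way to find its dispersion relation \cite[Chapter~4]{taflove}. For $\bk=0$, the matrix $T$ is the Fourier matrix of a finite group $\Z^3/M\Z^3$, up to ordering and conjugation; see \cite{ms,bergmann}. From \cite{companion} we take the observation that the boundary blocks are built from powers of one shift matrix, and the reduction of the SVD to a $3\times3$ skew-symmetric matrix. The null space free method and the use of the FFT come from \cite{hhlwE,chern}. Our contribution is the shorter derivation. No result of these papers is used in our proofs.

\subsection{Notations and Organization}

We put $\imath=\sqrt{-1}$ and, as in \cite{companion}, $\xi(t)=e^{\imath2\pi t}$. The symbols $\top$, $*$, and $\otimes$ stand for transpose, conjugate transpose, and Kronecker product. The coordinate vectors of $\R^3$ are $\bu_1,\bu_2,\bu_3$. Dot and cross products of complex vectors are bilinear, with no conjugation.

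Section~\ref{sec:back} describes the lattice and the grid, and Section~\ref{sec:matrix} gives the matrices. Section~\ref{sec:eig} contains the main proof. Section~\ref{sec:svd} derives the fast solver, and Section~\ref{sec:end} concludes.

\section{Background}\label{sec:back}

\subsection{Lattice Translation Vectors}

Fix positive integers $n_1,n_2,n_3$ and mesh sizes $\delta_1,\delta_2,\delta_3>0$. Put $n=n_1n_2n_3$ and $\Delta=\diag(\delta_1,\delta_2,\delta_3)$. Throughout the paper the lattice is \emph{grid-aligned}, by which we mean that
\begin{equation}\label{eq:M}
[\ba_1\ \ \ba_2\ \ \ba_3]=\Delta M,\qquad
M=\begin{bmatrix}n_1&s_1&s_2\\0&n_2&s_3\\0&0&n_3\end{bmatrix},\qquad s_1,s_2,s_3\in\Z .
\end{equation}
An orthogonal change of coordinates makes any lattice basis upper triangular with positive diagonal. The angle corrections of \cite[Section~2.2]{source} then make $s_1,s_2,s_3$ integers. Thus \eqref{eq:M} covers every lattice treated there. We do not need the restrictions on the lengths of the $\ba_\ell$ imposed in that section.

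To match the notation of \cite{source}, choose integers $m_\ell$ and $\rho_\ell$ with
\begin{equation}\label{eq:mrho}
s_1=m_1-\rho_1n_1,\qquad s_2=m_2-\rho_2n_1,\qquad s_3=m_3-\rho_3n_2,
\end{equation}
where $0\le m_1,m_2\le n_1$ and $0\le m_3\le n_2$. Division with remainder gives such a choice, and any choice will do. In \cite{source}, $\rho_\ell=1$ if $s_\ell<0$ and $\rho_\ell=0$ otherwise. In terms of the corrected angles used there, $s_1,s_2,s_3$ have the signs of $\cos\theta_\gamma$, $\cos\theta_\beta$, and $\cos\theta_\alpha-\cos\theta_\beta\cos\theta_\gamma$.

\subsection{Quasi-Periodic Grid Functions}

Fix $\bk\in\R^3$, and put $\kappa_\ell=\bk\cdot\ba_\ell$, $\bkap=[\kappa_1,\kappa_2,\kappa_3]^\top$, and $\xi_\ell=\xi(\kappa_\ell)$. Let $V$ be the space of functions $f:\Z^3\to\C$ such that
\begin{equation}\label{eq:V}
f(\bp+M\bg)=\xi(\bkap\cdot\bg)\,f(\bp)\qquad\text{for all }\bp,\bg\in\Z^3 .
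\end{equation}
Let $\Omega=\{\bp\in\Z^3: 0\le p_\ell<n_\ell,\ \ell=1,2,3\}$. Each point of $\Z^3$ equals $\bp+M\bg$ for exactly one $\bp\in\Omega$ and one $\bg\in\Z^3$: division with remainder determines $g_3$, then $g_2$, then $g_1$. Hence the values of $f\in V$ on $\Omega$ can be prescribed freely and determine $f$. Listing them with $p_1$ varying fastest and $p_3$ slowest gives an isomorphism $\vect:V\to\C^n$.

Translations of $\Z^3$ preserve $V$, and therefore so do the differences
\[
(D_\ell^+f)(\bp)=\frac{f(\bp+\bu_\ell)-f(\bp)}{\delta_\ell},\qquad
(D_\ell^-f)(\bp)=\frac{f(\bp)-f(\bp-\bu_\ell)}{\delta_\ell}.
\]
Yee's scheme samples $E_\ell$ at the points $\Delta(\bp+\frac12\bu_\ell)$ and $H_\ell$ at the points $\Delta(\bp+\frac12(\bu_1+\bu_2+\bu_3-\bu_\ell))$. By \eqref{eq:bloch} and \eqref{eq:M}, each sampled component lies in $V$, whatever its offset. The scheme uses $D_\ell^+$ in $\nabla\times E$ and $D_\ell^-$ in $\nabla\times H$. Its partial derivative matrices $C_\ell\in\C^{n\times n}$ are thus defined by
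\begin{equation}\label{eq:Cdef}
C_\ell\vect(f)=\vect(D_\ell^+f),\qquad f\in V .
\end{equation}

\section{Explicit matrix representation of the curl operator}\label{sec:matrix}

For a $d\times d$ matrix $X$, write
\[
\cS_N(X)=\begin{bmatrix}0&I_{(N-1)d}\\X&0\end{bmatrix},
\]
with $\cS_1(X)=X$. Put $S=\cS_{n_1}(\xi_1)$, and put $G_b=\xi_2^{\,b}S^{-bs_1-s_2}$ for $b\in\Z$.

\subsection{Matrix representation of $\nabla\times E$}

\begin{theorem}\label{thm:matrix}
For a grid-aligned lattice, $C_1=I_{n_3}\otimes I_{n_2}\otimes K_1$, $C_2=I_{n_3}\otimes K_2$, and $C_3=K_3$, where
\[
K_1=\frac{S-I}{\delta_1},\qquad K_2=\frac{\cS_{n_2}(\xi_2J_2)-I}{\delta_2},\qquad K_3=\frac{\cS_{n_3}(\xi_3J_3)-I}{\delta_3},
\]
and
\begin{equation}\label{eq:J}
J_2=S^{-s_1},\qquad
J_3=\begin{bmatrix}0&I_{m_3}\otimes G_{\rho_3-1}\\ I_{n_2-m_3}\otimes G_{\rho_3}&0\end{bmatrix}.
\end{equation}
\end{theorem}

\begin{proof}
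For $f\in V$, consider the lines $F(p_2,p_3)=[f(0,p_2,p_3),\dots,f(n_1-1,p_2,p_3)]^\top$. Since $f(n_1,p_2,p_3)=\xi_1f(0,p_2,p_3)$, translation by $\bu_1$ multiplies every line by $S$. This gives $C_1$. It also shows that translation by $r\bu_1$ multiplies every line by $S^r$, for $r\in\Z$. So \eqref{eq:V} with $\bg=[0,b,c]^\top$ reads
\[
F(p_2,p_3)=\xi_2^{\,b}\xi_3^{\,c}\,S^{-bs_1-cs_2}F(p_2-bn_2-cs_3,\ p_3-cn_3).
\]
With $(b,c)=(1,0)$ we get $F(n_2,p_3)=\xi_2J_2F(0,p_3)$, which gives $C_2$. With $c=1$ we get
\[
F(p_2,n_3)=\xi_3G_bF\bigl(p_2-m_3+(\rho_3-b)n_2,\ 0\bigr).
\]
Take $b=\rho_3-1$ for $0\le p_2<m_3$, and $b=\rho_3$ for $m_3\le p_2<n_2$. The line on the right then lies in $\Omega$, and these $n_2$ equations say that the layer $p_3=n_3$ is $\xi_3J_3$ times the layer $p_3=0$. This gives $C_3$.
\end{proof}

\begin{remark}\label{rem:sixteen}
These are the matrices of \cite[Section~3.1]{source}. Indeed,
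\[
S^{n_1}=\xi_1I,\qquad S^{-m}=\begin{bmatrix}0&\xi_1^{-1}I_m\\I_{n_1-m}&0\end{bmatrix}\quad(0\le m\le n_1),
\]
and \eqref{eq:mrho} gives $J_2=\xi_1^{\rho_1}S^{-m_1}$ and
\[
G_{-1}=\xi_2^{-1}\xi_1^{\rho_2-\rho_1}S^{-(m_2-m_1)},\qquad
G_0=\xi_1^{\rho_2}S^{-m_2},\qquad
G_1=\xi_2\,\xi_1^{\rho_1+\rho_2}S^{-(m_1+m_2)} .
\]
The matrix $J_3$ contains $G_{-1},G_0$ when $\rho_3=0$, and $G_0,G_1$ when $\rho_3=1$. The number $m_2-m_1$, or $m_1+m_2$, either lies in $[0,n_1]$ or is moved there by one use of $S^{n_1}=\xi_1I$. These four possibilities are the four general forms in \cite{source}, whose auxiliary flags encode the power of $\xi_1$. (If $m_1+m_2=n_1$, the flag $\psi_2$ must have the value used in the proof of Theorem~3.3 there.) Inserting the four values of $(\rho_1,\rho_2)$ gives the list of sixteen.
\end{remark}

\subsection{Matrix representation of $\nabla\times H$}

The matrix $\cS_N(X)$ is unitary whenever $X$ is. So by Theorem~\ref{thm:matrix}, the matrix $U_\ell=I+\delta_\ell C_\ell$ of translation by $\bu_\ell$ is unitary. The matrix of $D_\ell^-$ is therefore $(I-U_\ell^*)/\delta_\ell=-C_\ell^*$.

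Let $\be,\mathbf h\in\C^{3n}$ stack the sampled components of $E$ and $H$, and let $B$ be the diagonal matrix of sampled permittivities. Then \eqref{eq:maxwell} becomes $C\be=\imath\omega\mu_0\mathbf h$ and $C^*\mathbf h=-\imath\omega B\be$, where
\[
C=\begin{bmatrix}0&-C_3&C_2\\C_3&0&-C_1\\-C_2&C_1&0\end{bmatrix}.
\]
Eliminating $\mathbf h$, we arrive at
\begin{equation}\label{eq:gep}
A\be=\lambda B\be,\qquad A=C^*C,\qquad \lambda=\mu_0\omega^2 .
\end{equation}

\section{Eigen-decomposition of the partial derivative operators}\label{sec:eig}

\subsection{Diagonalization by plane waves}

Let $\nu=(\nu_1,\nu_2,\nu_3)=(i,j,k)$ run through the $n$ integer triples with $1\le\nu_\ell\le n_\ell$, in lexicographic order. Define $\bw=\bw(\nu)\in\R^3$ by the lower triangular system
\begin{equation}\label{eq:w}
M^\top\bw=\bkap+\begin{bmatrix}i\\ j-\rho_1i\\ k-\rho_2i-\rho_3j\end{bmatrix}.
\end{equation}
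The terms with $\rho_\ell$ serve only to reproduce the labeling of \cite{source}; the next proof works equally well without them. Put
\[
f_\nu(\bp)=\xi(\bw\cdot\bp),\qquad \lambda_\ell(\nu)=\frac{\xi(w_\ell)-1}{\delta_\ell}.
\]

\begin{theorem}[Main theorem]\label{thm:main}
Let the lattice be grid-aligned and let $\bk\in\R^3$. Then each $f_\nu$ belongs to $V$, the matrix $T$ with columns $\bt_\nu=n^{-1/2}\vect(f_\nu)$ is unitary, and
\[
C_\ell T=T\Lambda_\ell,\qquad \Lambda_\ell=\diag\bigl(\lambda_\ell(\nu)\bigr)_\nu,\qquad \ell=1,2,3 .
\]
\end{theorem}

\begin{proof}
Since $M^\top\bw-\bkap\in\Z^3$, we have $\xi(\bw\cdot M\bg)=\xi(\bkap\cdot\bg)$ for $\bg\in\Z^3$. Hence $f_\nu\in V$. Since $f_\nu(\bp+\bu_\ell)=\xi(w_\ell)f_\nu(\bp)$, definition \eqref{eq:Cdef} gives $C_\ell\bt_\nu=\lambda_\ell(\nu)\bt_\nu$.

Each $\bt_\nu$ has norm one, because $|f_\nu|=1$. Let $\nu\ne\nu'$, let $\ell$ be the first position in which they differ, and put $\mathbf d=\bw(\nu)-\bw(\nu')$. The first $\ell$ rows of \eqref{eq:w} give $d_h=0$ for $h<\ell$ and $n_\ell d_\ell=\nu_\ell-\nu'_\ell$. As $0<|\nu_\ell-\nu'_\ell|<n_\ell$, the number $\xi(d_\ell)$ is an $n_\ell$-th root of unity other than $1$. So the factor $h=\ell$ vanishes in
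\[
\bt_{\nu'}^*\bt_\nu=\frac1n\sum_{\bp\in\Omega}\xi(\mathbf d\cdot\bp)=\frac1n\prod_{h=1}^3\ \sum_{r=0}^{n_h-1}\xi(d_h)^r .\qedhere
\]
\end{proof}

\subsection{The eigenpairs in closed form}

Put
\[
\hat\ba_2=\ba_2-\frac{s_1}{n_1}\ba_1,\qquad \hat\ba_3=\ba_3-\frac{s_2}{n_1}\ba_1-\frac{s_3}{n_2}\hat\ba_2,
\]
and
\begin{subequations}\label{eq:theta}
\begin{align}
\theta_i&=\frac{\imath2\pi}{n_1}\bigl(i+\bk\cdot\ba_1\bigr),\\
\theta_{i,j}&=\frac{\imath2\pi}{n_2}\Bigl(j-\frac{m_1}{n_1}i+\bk\cdot\hat\ba_2\Bigr),\\
\theta_{i,j,k}&=\frac{\imath2\pi}{n_3}\Bigl(k-\frac{m_3}{n_2}j+\Bigl(\frac{m_3}{n_2}-\rho_3\Bigr)\frac{m_1}{n_1}i-\frac{m_2}{n_1}i+\bk\cdot\hat\ba_3\Bigr).
\end{align}
\end{subequations}
Let $\bx_i$, $\by_{i,j}$, and $\bz_{i,j,k}$ be the vectors $[1,e^\theta,e^{2\theta},\dots]^\top$ of lengths $n_1$, $n_2$, and $n_3$, with $\theta=\theta_i$, $\theta_{i,j}$, and $\theta_{i,j,k}$, respectively.

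\begin{corollary}\label{cor:closed}
Under the hypotheses of Theorem~\ref{thm:main}, $\bt_\nu=n^{-1/2}\,\bz_{i,j,k}\otimes\by_{i,j}\otimes\bx_i$. Complete orthogonal systems of eigenpairs of $K_1$, $K_2$, and $K_3$ are, respectively,
\[
\Bigl(\frac{e^{\theta_i}-1}{\delta_1},\ \bx_i\Bigr),\qquad
\Bigl(\frac{e^{\theta_{i,j}}-1}{\delta_2},\ \by_{i,j}\otimes\bx_i\Bigr),\qquad
\Bigl(\frac{e^{\theta_{i,j,k}}-1}{\delta_3},\ \bz_{i,j,k}\otimes\by_{i,j}\otimes\bx_i\Bigr).
\]
\end{corollary}

\begin{proof}
Forward substitution in \eqref{eq:w}, with \eqref{eq:mrho}, gives $n_1w_1=i+\kappa_1$ and
\begin{align*}
n_2w_2&=\kappa_2+j-\rho_1i-\frac{s_1}{n_1}(i+\kappa_1)=j-\frac{m_1}{n_1}i+\bk\cdot\hat\ba_2,\\
n_3w_3&=\kappa_3+k-\rho_2i-\rho_3j-\frac{s_2}{n_1}(i+\kappa_1)-\frac{s_3}{n_2}\Bigl(j-\frac{m_1}{n_1}i+\bk\cdot\hat\ba_2\Bigr).
\end{align*}
Thus $\imath2\pi\bw=[\theta_i,\theta_{i,j},\theta_{i,j,k}]^\top$, and the formula for $\bt_\nu$ follows. The eigenvalue equation for $K_\ell$ consists of the first $n_1\cdots n_\ell$ rows of $C_\ell\bt_\nu=\lambda_\ell(\nu)\bt_\nu$. Orthogonality for $K_1$ and $K_2$ follows as in Theorem~\ref{thm:main}, keeping only the first one or two factors of the product.
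\end{proof}

With the $\rho_\ell$ of \cite{source}, the first two systems are Theorems~4.1 and~4.2 of that paper. The third is its Theorem~4.3 when $\rho_3=0$ and its Theorem~4.4 when $\rho_3=1$. Two misprints should be kept in mind when comparing. The last exponent in $\bz_{i,j,k}$ is printed there with $n_2-1$ for $n_3-1$, and the two sign conditions are interchanged in its Section~4.2.

\section{Singular Value Decomposition and the Fast Solver}\label{sec:svd}

We now derive the consequences of \eqref{eq:goal} on which the solver of \cite[Section~5]{source} relies. The lattice is still grid-aligned, and $\bk\in\R^3$ is arbitrary.

\subsection{Singular value decomposition of the discrete curl}

For each $\nu$, write $\blam=[\lambda_1(\nu),\lambda_2(\nu),\lambda_3(\nu)]^\top$ as $\sigma\pi_0$, where $\sigma\ge0$ and $\pi_0\in\C^3$ is a unit vector. Choose any unit vector $\pi_1$ with $\pi_0^*\pi_1=0$, and put $\pi_2=\overline{\pi_1\times\pi_0}$. For $a=0,1,2$, let $\Pi_a\in\C^{3n\times n}$ be the stack of three diagonal matrices for which column $\nu$ of $(I_3\otimes T)\Pi_a$ is $\pi_a\otimes\bt_\nu$. Finally, put $\Lambda_q=\sum_{\ell=1}^3\Lambda_\ell^*\Lambda_\ell=\diag(\sigma^2)_\nu$.

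\begin{theorem}\label{thm:svd}
The matrices $Q=(I_3\otimes T)[\Pi_1,\Pi_2,\Pi_0]$ and $P=(I_3\otimes T)[-\overline{\Pi_2},\overline{\Pi_1},\overline{\Pi_0}]$ are unitary, and
\[
C=P\diag\bigl(\Lambda_q^{1/2},\Lambda_q^{1/2},0\bigr)Q^* .
\]
The rank of $C$ is $2n$ if $\bkap\notin\Z^3$, and $2n-2$ if $\bkap\in\Z^3$.
\end{theorem}

\begin{proof}
By the definition of $\pi_2$ and the expansion of a triple cross product,
\[
\pi_0\times\pi_1=-\overline{\pi_2},\qquad
\pi_0\times\pi_2=(\pi_0\cdot\overline{\pi_0})\,\overline{\pi_1}-(\pi_0\cdot\overline{\pi_1})\,\overline{\pi_0}=\overline{\pi_1},\qquad
\pi_0\times\pi_0=0 .
\]
The number $\pi_2^*\bv=\pi_1\cdot(\pi_0\times\bv)$ is therefore $0,0,1$ for $\bv=\pi_0,\pi_1,\pi_2$. So the $\pi_a$ are orthonormal, and $P$ and $Q$ are unitary. Theorem~\ref{thm:main} gives
\[
C(\bv\otimes\bt_\nu)=(\blam\times\bv)\otimes\bt_\nu=\sigma(\pi_0\times\bv)\otimes\bt_\nu,\qquad \bv\in\C^3 .
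\]
Taking $\bv=\pi_1,\pi_2,\pi_0$ yields the SVD.

Next, $\sigma=0$ exactly when $f_\nu\equiv1$. This can happen for at most one $\nu$, and by \eqref{eq:V} only if $\bkap\in\Z^3$. If $\bkap\in\Z^3$, the constant function lies in $V$ and is annihilated by every $D_\ell^+$. Then $\Lambda_1,\Lambda_2,\Lambda_3$ have a common null vector, so $\sigma=0$ does occur.
\end{proof}

\begin{remark}
The singular vectors in \cite{source} correspond to taking for $\pi_1$ the normalized projection of $[1,1,1]^\top$ onto $\pi_0^\perp$. This projection vanishes when $\lambda_1=\lambda_2=\lambda_3\neq0$, as can happen on a cubic grid with $\bk$ parallel to $[1,1,1]^\top$; in \cite{chern} weights are introduced to avoid this. One may always project instead a vector $\bu_\ell$ for which $|\pi_0\cdot\bu_\ell|$ is smallest. That projection has squared norm at least $2/3$.
\end{remark}

\subsection{Null space free method}

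Let $\Sigma_r$ be the diagonal matrix of the nonzero singular values in Theorem~\ref{thm:svd}, and let $Q_r$ hold the corresponding columns of $Q$.

\begin{theorem}\label{thm:nf}
Suppose that $B$ is Hermitian positive definite. Then so is $A_r=\Sigma_rQ_r^*B^{-1}Q_r\Sigma_r$. For each $\lambda\ne0$, the map $\by\mapsto B^{-1}Q_r\Sigma_r\by$ is a bijection from $\ker(A_r-\lambda I)$ onto $\ker(A-\lambda B)$.
\end{theorem}

\begin{proof}
The matrix $Y=Q_r\Sigma_r$ has full column rank, so $A_r=Y^*B^{-1}Y$ is positive definite. Since $A=YY^*$,
\[
(A-\lambda B)B^{-1}Y=Y(A_r-\lambda I).
\]
Hence $B^{-1}Y\by\in\ker(A-\lambda B)$ if and only if $\by\in\ker(A_r-\lambda I)$. The map $B^{-1}Y$ is injective, and each $\be\in\ker(A-\lambda B)$ equals $B^{-1}Y(\lambda^{-1}Y^*\be)$.
\end{proof}

In particular, the columns of $B^{-1}Q_r\Sigma_r$ span the invariant subspace of \eqref{eq:gep} that belongs to the nonzero eigenvalues. Applying $A_r^{-1}$ requires a linear solve with $Q_r^*B^{-1}Q_r$. Because $Q_r^*Q_r=I$, every Rayleigh quotient of this matrix is one of $B^{-1}$. Its condition number is therefore at most that of $B$.

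\subsection{FFT based matrix-vector multiplication}

Products with $Q_r$ and $Q_r^*$ reduce to diagonal scalings and products with $T$ and $T^*$. By Corollary~\ref{cor:closed}, the entry of $T\mathbf q$ at $\bp\in\Omega$ is
\[
\frac1{\sqrt n}\sum_{i=1}^{n_1}e^{p_1\theta_i}\sum_{j=1}^{n_2}e^{p_2\theta_{i,j}}\sum_{k=1}^{n_3}e^{p_3\theta_{i,j,k}}\,q_{i,j,k}.
\]
By \eqref{eq:theta}, the exponential in the sum over $\nu_\ell$ is $\xi(p_\ell\nu_\ell/n_\ell)$ times a factor that depends only on $p_\ell$ and the outer indices. Evaluated from the inside out, each stage thus consists of $n/n_\ell$ discrete Fourier transforms of length $n_\ell$ and one diagonal scaling. A transform of any length $N$ costs $O(N\log N)$ operations \cite{bluestein}, so $T\mathbf q$ costs $O(n\log n)$. Applying the adjoints of the stages in reverse order multiplies by $T^*$ at the same cost.

\section{Concluding Remarks}\label{sec:end}

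For grid-aligned lattices and all real Bloch vectors, we have shown the following.
\begin{enumerate}
\item The eigen-decomposition of \cite{source} follows from the triangular system \eqref{eq:w} and a geometric sum.
\item The sixteen boundary matrices are instances of the single formula \eqref{eq:J}.
\item The SVD of the discrete curl and, for positive definite $B$, the null space free reduction hold with no exceptional wave vectors.
\end{enumerate}
We report no computations, since the discrete problem is unchanged from \cite{source}.

As in that paper, the results concern the lattice after its angles have been corrected. The orthogonality of the vectors $\bt_\nu$ does not use the integrality of $s_1,s_2,s_3$, so $T$ remains unitary for the uncorrected lattice. We have not examined whether the matrices $T\Lambda_\ell T^*$ then give a more accurate scheme.

\end{document}
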